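# A Short Proof of the Curvature Guarantee for Greedy Dynamic Programming on Zero-Suppressed Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular function maximization (SFM) under a graph constraint becomes a path problem once the feasible solutions are stored in a *zero-suppressed binary decision diagram*. Sakaue, Nishino, and Yasuda (2018) proved that their algorithm on this diagram, GreedyDP, is a $(1-c)$-approximation for every normalized monotone submodular function of curvature $c$. We give a simpler proof of this theorem, for the same algorithm and under the same assumptions. The proof is one inequality per arc, summed along an optimal route, and it uses only the definitions. A separate example shows that, over arbitrary feasible families, the factor $1-c$ is best possible for GreedyDP.

## 1 Introduction

Submodular function maximization (SFM) is a standard model for selection tasks with diminishing returns, such as placing sensors. For a finite set $V$, a function $f:2^V\to\mathbb{R}_+$ is *submodular* if

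$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad(S,T\subseteq V). \tag{1}$$

It is *monotone* if $S\subseteq T$ implies $f(S)\le f(T)$, and *normalized* if $f(\emptyset)=0$. We assume all three properties throughout, and write $f(v)$ for $f(\{v\})$.

In routing and network design, the selected vertices must be joined by a path, a Steiner tree, or another prescribed subgraph. Even testing whether a vertex set is feasible can then be NP-complete. Sakaue, Nishino, and Yasuda (2018) handle such constraints by storing all feasible solutions in a *zero-suppressed binary decision diagram* (ZDD) and running a greedy dynamic program, *GreedyDP*, on it. This paper concerns the analysis of their algorithm.

### 1.1 Our Contribution

Let $G=(V,E)$ be a graph and let $\mathcal F\subseteq 2^E$ be a nonempty family. With $V(X)$ denoting the set of ends of the edges in $X$, the problem is

$$\underset{X\subseteq E}{\text{maximize}}\ f(V(X))\quad\text{subject to } X\in\mathcal F. \tag{2}$$

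The *curvature* of $f$ (Conforti and Cornuéjols 1984) is the least $c\in[0,1]$ such that

$$f(V)-f(V\setminus\{v\})\ge(1-c)f(v)\qquad(v\in V). \tag{3}$$

This is the usual definition by a minimum of ratios, written so that $f(v)=0$ is allowed.

We reprove the theorem of Sakaue, Nishino, and Yasuda that GreedyDP is a $(1-c)$-approximation for problem (2). The only earlier proof that we know is theirs. It introduces an optimal route to *every node* of the ZDD, and shows by induction on the set of unvisited nodes that each stored route approximates the corresponding optimum. The inductive step uses three devices:

- an auxiliary inequality comparing the marginal gains of a vertex over two unrelated sets;
- a comparison between a prefix of one optimal route and the optimal route to a predecessor;
- a case distinction on the type of the last arc.

Our proof needs neither the intermediate optima nor these devices. We observe that each arc raises the value stored by GreedyDP by at least an amount that *depends on that arc alone*. These increases telescope along any route, and subadditivity finishes the argument. Thus the stored routes are never compared with competing partial solutions, and the optimum enters only in the last line.

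Section 3, which the proof does not use, shows that this argument gives the exact worst-case ratio of GreedyDP over arbitrary families $\mathcal F$.

### 1.2 Related Work

The problem, the algorithm, and Theorem 1 are due to Sakaue, Nishino, and Yasuda (2018). ZDDs were introduced by Minato (1993), and Kawahara et al. (2017) construct the variant with vertex labels used here.

The ingredients of our proof are standard, and our contribution is their use in the analysis of GreedyDP. Summing arc inequalities for node potentials is the classical way to certify an optimal path (see, e.g., Schrijver 2003). Our estimates on $f$ are those behind the bounds

$$(1-c)\sum_{v\in S}f(v)\le f(S)\le\sum_{v\in S}f(v)$$

of Iyer, Jegelka, and Bilmes (2013, Lemma 2.1). These bounds show that maximizing the sum of singleton values gives a $(1-c)$-approximation. They do not by themselves imply Theorem 1, since GreedyDP selects by $f$ and need not maximize that sum.

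Modular bounds also underlie curvature guarantees in submodular reinforcement learning (Prajapat et al. 2024; De Santi, Prajapat, and Krause 2024). Sviridenko, Vondrák, and Ward (2013, Theorem 8.1) prove a $1-c$ guarantee for the ordinary greedy algorithm under a matroid constraint, for monotone functions of bounded curvature that need not be submodular.

Closest in form is the analysis by Rohwedder and Zenklusen (2026, Appendix A) of a recursive dynamic program for submodular orienteering. That program also keeps one path per endpoint, and its analysis adds inequalities over consecutive pieces of a path. Its guarantee is in terms of the size of the graph rather than curvature.

## 2 ZDD-based Algorithm

We recall the data structure and the algorithm, in the notation of Sakaue, Nishino, and Yasuda (2018), and then state the guarantee.

### 2.1 Zero-suppressed Binary Decision Diagrams

A ZDD $Z_{\mathcal F}=(N,A)$ is a directed acyclic graph with terminal nodes $\mathbf 0,\mathbf 1$ and a root $r$ from which every node is reachable. Each nonterminal node has a label in $E\cup V$ and two outgoing arcs, its *0-arc* and its *1-arc*. These count as different arcs even if they have the same head. A directed path in $Z_{\mathcal F}$ is called a *route*. Labels increase along every route in a fixed total order of $E\cup V$, so **no label occurs twice on a route**.

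An arc *selects* the label of its tail if it is a 1-arc, and selects nothing otherwise. Let $E_R$ and $V_R$ be the sets of edges and vertices selected by the arcs of a route $R$, and put $f(R):=f(V_R)$. For a single arc $a$, the set $V_a$ of selected vertices is empty or a singleton, and $V_R=\bigcup_{a\in R}V_a$.

Let $\mathcal R_{r,\mathbf 1}$ be the set of routes from $r$ to $\mathbf 1$. The diagram *stores* $\mathcal F$ in the sense that

$$\mathcal F=\{E_R\mid R\in\mathcal R_{r,\mathbf 1}\}\quad\text{and}\quad V(E_R)=V_R\ \text{ for all }R\in\mathcal R_{r,\mathbf 1}.$$

Problem (2) therefore amounts to maximizing $f(R)$ over $\mathcal R_{r,\mathbf 1}$.

### 2.2 GreedyDP

GreedyDP keeps one route $R_{r,n}$ from the root to each node $n$. Ties may be broken arbitrarily.

**Algorithm 1** GreedyDP$(Z_{\mathcal F},f)$ (Sakaue, Nishino, and Yasuda 2018)

1. Set $R_{r,r}=\emptyset$.
2. For each node $n\ne r$ in topological order, let $R_{r,n}$ maximize $f$ among the routes $R_{r,n'}\cup\{a\}$, where $a=(n',n)$ ranges over the arcs entering $n$.
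3. Return $R_{r,\mathbf 1}$.

Each stored route is set once, after those of its predecessors. The algorithm evaluates $f$ once per arc, hence $O(|N|)$ times, although $|N|$ may be exponential in $|V|$. The following theorem is proved in the appendix.

**Theorem 1** (Sakaue, Nishino, and Yasuda 2018)**.** *Let $f$ be normalized, monotone, and submodular with curvature $c$, and let $R^*\in\mathcal R_{r,\mathbf 1}$ be optimal. Then the output of GreedyDP satisfies $f(R_{r,\mathbf 1})\ge(1-c)f(R^*)$.*

## 3 Worst-case Instances

Sakaue, Nishino, and Yasuda observed much better ratios in their experiments and suggested that the guarantee might be improvable. The next statement, also proved in the appendix, rules this out for bounds on GreedyDP that depend on $c$ alone and cover all families $\mathcal F$.

**Proposition 2.** *For every $c\in[0,1]$ and every integer $k\ge2$, there are an instance of problem (2) with curvature $c$ and a ZDD for it on which GreedyDP returns at most $1-c+2/k$ times the optimal value, however ties are broken.*

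## 4 Conclusions and Discussions

The guarantee for GreedyDP follows from one arc inequality and a telescoping sum. Omitting the last step of that inequality, (4) below, gives the sharper instance-dependent bound

$$f(R_{r,\mathbf 1})\ge\max_{X\in\mathcal F}\sum_{v\in V(X)}\bigl(f(V)-f(V\setminus\{v\})\bigr),$$

which can be positive even when $c=1$. Proposition 2 uses a specially designed family and label order. It leaves open whether GreedyDP has a better guarantee for particular constraints, such as budgeted paths or Steiner trees.

## Appendix

### Proof for Theorem 1

Let $S_n:=V_{R_{r,n}}$ be the vertex set stored at node $n$. Consider any arc $a=(n',n)$. Since $R_{r,n'}\cup\{a\}$ is a route, its labels are distinct, so $S_{n'}\cap V_a=\emptyset$. Hence

$$
\begin{aligned}
f(S_n)-f(S_{n'})&\ge f(S_{n'}\cup V_a)-f(S_{n'})&&\text{by Step 2 of Algorithm 1}\\
&\ge f(V)-f(V\setminus V_a)&&\text{by (1) for } S_{n'}\cup V_a\text{ and }V\setminus V_a\\
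&\ge(1-c)f(V_a)&&\text{by (3), as }|V_a|\le1\text{ and }f(\emptyset)=0.
\end{aligned}\tag{4}
$$

Sum (4) over the arcs of $R^*$. The left side telescopes to $f(S_{\mathbf 1})-f(S_r)=f(R_{r,\mathbf 1})$, so

$$f(R_{r,\mathbf 1})\ge(1-c)\sum_{a\in R^*}f(V_a)\ge(1-c)f(R^*).$$

The last step uses $c\le1$ and $f(S)+f(T)\ge f(S\cup T)$, which follows from (1) and $f\ge0$. ∎

### Proof for Proposition 2

Let $G$ consist of $2k-1$ disjoint edges $b_1,\dots,b_{k-1},o_1,\dots,o_k$. The feasible sets are $\{o_1,\dots,o_k\}$ and $\{b_i,o_{i+1},\dots,o_k\}$ for $1\le i<k$.

*The objective.* Following Iyer, Jegelka, and Bilmes (2013), we control the curvature by adding a modular term to a submodular function. Put $\lambda:=1-c+1/k$. Give $o_i$ color $i$ and weight $1-c$, and give $b_i$ color $i+1$ and weight $i\lambda$. For $X\subseteq E$, let $g(X)$ be the total weight of $X$ plus $c$ times the number of colors in $X$. This function is normalized, monotone, and submodular.

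An edge of weight $w$ has singleton value $w+c$ and marginal gain at least $w$ over any set not containing it. Since $w\ge1-c$, the ratio $w/(w+c)$ is at least $1-c$. The edge $o_k$ shares its color with $b_{k-1}$, so it has singleton value $1$ and marginal gain exactly $1-c$ over the other edges. Thus $g$ has curvature $c$.

Call the two ends of each edge left and right. Define $f(S):=g(X_1)+g(X_2)$, where $X_1$ and $X_2$ are the sets of edges whose left and right ends, respectively, lie in $S$. Then $f$ is normalized, monotone, and submodular with curvature $c$, and $f(V(X))=2g(X)$.

*The diagram.* Order the edges as listed above, each followed by its two ends. Take nodes $p_i$ labeled $b_i$ for $1\le i<k$, and nodes $q_{i-1}$ labeled $o_i$ for $1\le i\le k$. Set $r:=p_1$, $p_k:=q_0$, and $q_k:=\mathbf 1$.

- For $1\le i<k$, the 0-arc of $p_i$ goes to $p_{i+1}$ and its 1-arc goes to $q_i$.
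- For $1\le i\le k$, the 0-arc of $q_{i-1}$ goes to $\mathbf 0$ and its 1-arc goes to $q_i$.

Now subdivide each of these 1-arcs into three 1-arcs, using two new nodes labeled with the ends of the selected edge. The 0-arcs of the new nodes go to $\mathbf 0$. The resulting ZDD stores $\mathcal F$.

*The run.* Apart from $\mathbf 0$, only $q_1,\dots,q_{k-1}$ have more than one entering arc. We claim that GreedyDP keeps the edge set $\{b_i\}$ at $q_i$. Its only rival is $\{o_1\}$ for $i=1$ and, inductively, $\{b_{i-1},o_i\}$ for $i>1$. In both cases the rival has $g$-value

$$(i-1)\lambda+1<i\lambda+c=g(\{b_i\}),$$

which proves the claim. The output is therefore $\{b_{k-1},o_k\}$, with $g$-value $(k-1)\lambda+1\le(1-c)k+2$. The feasible set $\{o_1,\dots,o_k\}$ has $g$-value $k$, so the ratio is at most $1-c+2/k$. ∎
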